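# Exact typical exponents for determinants of eigenfunctions in the Ruijsenaars–Schneider ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study determinants built from $k$ eigenfunctions at $k$ consecutive sites in the Ruijsenaars–Schneider ensemble, with independent uniform phases and a fixed non-integer coupling $g>0$. For every integer $k>g$ we prove that the determinant of the local density of states matrix has typical exponent $k-g-\{g\}(1-\{g\})$, where $\{g\}$ is the fractional part. For $k-1<g<k$ this equals $(g-k)^2$. In that case it also governs, in probability, the Slater determinants in any shrinking spectral window whose mean number of levels diverges. The proof rests on a closed formula at finite matrix size. A one-sided version holds for all $k\ge1$ and gives $D_1\ge 1-(g-k)^2/k$ for the information dimension, with the limit of large size taken first.

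## I. Introduction

At the Anderson metal–insulator transition, eigenfunctions fill the system very unevenly. For a matrix model of size $N$ this is expressed by the scaling $\langle\sum_n|\Psi_n|^{2q}\rangle\sim N^{-(q-1)D_q}$, where $D_q=0$ corresponds to localized states and $D_q=1$ to extended ones. Random matrices whose elements decay as the inverse distance from the diagonal are critical along a whole line of couplings. Their dimensions are usually computed by expanding near the ends of this line [1].

One such model is the Ruijsenaars–Schneider (RS) ensemble [2] of $N\times N$ unitary matrices
$$
M_{mn}=e^{i\Phi_m}W_{mn},\qquad W_{mn}=\frac1N\,\frac{1-e^{2\pi i g}}{1-e^{2\pi i(m-n+g)/N}},\tag{1}
$$
where the $\Phi_m$ are independent and uniform on $[0,2\pi]$. At an integer $g=k\ge1$ the matrix $W$ becomes a shift by $k$ sites. Expanding around this point, Bogomolny and Giraud [3,4] obtained
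$$
D_q\approx 1-q\,\frac{(g-k)^2}{k^2}.\tag{2}
$$
The status of this formula depends on $k$. For $k=q=1$ their numerics indicate that it is exact on the whole interval $0<g<1$, in agreement with their conjecture that $1-D_1$ equals the level compressibility. For $k\ge2$ the second-order term of the moments contains a piece growing like $N$, which had to be discarded. They also suggested that the exponents depend on the sign of $g-k$. Later work includes expansions at strong multifractality [5], heuristic relations between dimensions [6], and a sigma-model treatment of singular kicked rotors [7].

We ask whether, below every integer $k$, some other property of the eigenfunctions obeys an exactly quadratic law. A shift by $k$ carries $k$ independent channels, which suggests considering $k$ eigenfunctions at once, through their Slater determinant. Such determinants belong to the subleading scaling observables classified in [8,9]. To our knowledge their exponents for $k\ge2$ have not been calculated for the RS ensemble.

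Let $e^{i\theta_\alpha}$, with $|\theta_\alpha|\le\pi$, be the eigenvalues of $M$, and let $\Psi(\alpha)$ be orthonormal eigenvectors. The local density of states matrix at resolution $\eta$ is
$$
\rho(\eta)=\sum_\alpha P_\eta(\theta_\alpha)\Psi(\alpha)\Psi(\alpha)^\dagger,\qquad P_\eta(\theta)=\frac{1-r^2}{|1-re^{i\theta}|^2},\quad r=e^{-\eta}.\tag{3}
$$
Its block on the sites $I=\{1,\dots,k\}$ satisfies, by the Cauchy–Binet formula,
$$
h_k(\eta):=\ln\det\rho_{II}(\eta)=\ln\sum_{\alpha_1<\dots<\alpha_k}\big|\det[\Psi_i(\alpha_j)]_{i,j=1}^k\big|^2\prod_{j=1}^kP_\eta(\theta_{\alpha_j}).\tag{4}
$$
The typical exponent $x_k$ is defined by $\langle h_k(\eta)\rangle\sim x_k\ln\eta$, where $\langle\dots\rangle$ is the average over the phases.

Throughout, $g>0$ is fixed and **not an integer**, and $k\ge 1$ is a fixed integer. We write $\epsilon=g-k$, $\kappa=\lceil g\rceil$ and $s(x)=\sin(\pi x/N)$. Sites are labelled modulo $N$. Constants $C$ and $O(1)$ depend only on $g$ and $k$.

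Our starting point is an identity for the Green function.

**Theorem 1.** *Let $k\le d\le N-k$, $J=I+d$ and $G=(1-M)^{-1}$. If $g<k$, then*
$$
\big\langle\ln|\det G_{IJ}|^2\big\rangle=L(d):=\sum_{m=1}^d\sum_{n=d+1}^N\ln\left|1-\frac{s(\epsilon)^2}{s(n-m)^2}\right|.\tag{5}
$$
*If $g>k$, the left-hand side is at least $L(d)$.*

This determines the exponents.

**Theorem 2.** *If $k>g$, then uniformly for $1/N\le\eta\le1$,*
$$
\langle h_k(\eta)\rangle=x_k\ln\eta+O(1),\qquad x_k=k-g-\{g\}(1-\{g\}).\tag{6}
$$
*In particular $x_k=(g-k)^2$ for $k-1<g<k$. For every $k\ge1$ and the same range of $\eta$,*
$$
\langle h_k(\eta)\rangle\ge(g-k)^2\ln\eta-C,\qquad S_N\ge\Big(1-\frac{(g-k)^2}{k}\Big)\ln N-C,\tag{7}
$$
*where $S_N=-N^{-1}\sum_{\alpha,n}\langle|\Psi_n(\alpha)|^2\ln|\Psi_n(\alpha)|^2\rangle$ is the mean entropy.*

Hence $D_1:=\liminf_{N\to\infty} S_N/\ln N$ is at least $1-(g-k)^2/k$, despite the divergent term in the perturbation series. For $k=\kappa$, both the averaging and the smoothing can be removed.

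**Theorem 3.** *Let $k-1<g<k$, and let $\ell=\ell_N$ satisfy $\ell\to0$ and $N\ell\to\infty$. Then*
$$
\sum_{\substack{\alpha_1<\dots<\alpha_k\\ |\theta_{\alpha_j}|\le\ell}}\big|\det[\Psi_i(\alpha_j)]_{i,j=1}^k\big|^2=\ell^{\,k+(g-k)^2+o(1)},\tag{8}
$$
*where $o(1)\to0$ in probability. If moreover $\ell=N^{-1+o(1)}$, the largest term of the sum is $N^{-k-(g-k)^2+o(1)}$ in the same sense.*

In Section II we prove Theorem 1. The inequality is an instance of Herman's subharmonicity method [10], and equality follows from a positive-commutator argument in the spirit of [11]. Sections III and IV show that $|\det G_{IJ}|^2$ is comparable to $\det\rho_{II}\det\rho_{JJ}$ when $d$ is of order $1/\eta$. This is a multichannel analogue of the link between point-contact conductances and local densities [12]. Theorem 3 is proved in Section V, using a fluctuation bound derived in the Appendix.

## II. Exact formula for Green function minors

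Put $\omega^x=e^{2\pi ix/N}$. Since $W_{mn}=N^{-1}\sum_{j=0}^{N-1}\omega^{j(m-n+g)}$, the matrix $W$ is a unitary circulant and acts as a translation by $g$. Namely, let $f(x)$ be the polynomial in $\omega^x$ of degree less than $N$ with $f(n)=\psi_n$. Then $\phi=W\psi$ has components $\phi_n=f(n+g)$.

If $f(a)=0$ for a real $a$, multiplication by
$$
c_a(x)=\frac{s(a+d-x)}{s(x-a)}=s(d)\cot\frac{\pi(x-a)}N-\cos\frac{\pi d}N\tag{9}
$$
moves this zero to $a+d$ and gives another such polynomial. The same holds for a product $c$ of factors $c_a$ over distinct zeros. Unitarity of $W$, applied to $f$ and $cf$, yields
$$
\sum_{n=1}^N\big[c(n)|\psi_n|^2-c(n+g)|\phi_n|^2\big]=0,\tag{10}
$$
where $c|f|^2$ is zero at the poles of $c$.

For later use we allow absorption. Let $D=\operatorname{diag}(\zeta_n)$ with $\zeta_n=r_ne^{i\Phi_n}$, where the $r_n\in[0,1]$ are non-random and $r_n=r>0$ for $1\le n\le d$. Set $G=(1-DW)^{-1}$. The sites outside $I\cup J$ form two arcs,
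$$
\Lambda_1=\{k+1,\dots,d\},\qquad\Lambda_2=\{d+k+1,\dots,N\}.
$$
Define $\xi_n=1/\zeta_n$ on $\Lambda_1$ and $\xi_n=\zeta_n$ on $\Lambda_2$. Delete the rows $J$ and the columns $I$ of $1-DW$, and divide each row $n\le d$ by $\zeta_n$. The resulting determinant is a polynomial $p(\xi)$, affine in each variable. Jacobi's identity for complementary minors gives
$$
|\det G_{IJ}|=\frac{r^d\,|p(\xi)|}{|\det(1-DW)|}.\tag{11}
$$

For a function $q$ analytic near a closed polydisc, Jensen's formula on lines through the origin shows that the mean of $\ln|q|$ over the bounding torus is at least $\ln|q(0)|$. Equality holds if $q$ has no zero inside. The denominator of (11) therefore contributes nothing, and
$$
\big\langle\ln|\det G_{IJ}|^2\big\rangle\ge 2d\ln r+\ln|p(0)|^2.\tag{12}
$$

Now suppose $g<k$. Let $c$ be the product of the $c_a$ over all points $a$ of $\mathbb Z\cup(\mathbb Z+g)$ in $[\kappa,k]$. These are $\kappa,\dots,k$ and $1+g,\dots,k-\kappa+g$. Their number is odd, and they lie in $I\cup(I+g)$. Each $c_a$ decreases strictly on $(a,a+N)$ and vanishes at $a+d$. Consequently:

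- $c$ is positive and strictly decreasing on $(k,d+\kappa)$;
- $c$ vanishes at all points of $\mathbb Z\cup(\mathbb Z+g)$ in $[d+\kappa,d+k]$;
- $c$ is negative and strictly decreasing on $(d+k,N+\kappa)$.

We claim that (12) is an equality provided that
$$
r^2c(n)>c(n+g)\qquad\text{for all }n\in\Lambda_1.\tag{13}
$$
This condition holds automatically for $r=1$.

Indeed, suppose that $p(\xi)=0$ at a point with $|\xi_n|\le1/r$ on $\Lambda_1$ and $|\xi_n|\le1$ on $\Lambda_2$. Then some $\psi\ne0$, with $\phi=W\psi$, satisfies
$$
\psi_n=\phi_n=0\ \text{ on } I,\qquad \phi_n=\xi_n\psi_n\ \text{ on }\Lambda_1,\qquad\psi_n=\xi_n\phi_n\ \text{ on }\Lambda_2 .
$$
Thus (10) applies, and its terms with $n\in I$ vanish. The terms with $n\in J$ are non-negative, since there $c(n)\ge0\ge c(n+g)$. The remaining terms are at least
$$
[c(n)-r^{-2}c(n+g)]\,|\psi_n|^2\ \text{ on }\Lambda_1,\qquad[c(n)-c(n+g)]\,|\phi_n|^2\ \text{ on }\Lambda_2,
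$$
and both brackets are strictly positive. Hence $\psi_n=\phi_n=0$ for all $n\notin J$. The polynomial $f$ then has $2(N-k)\ge N$ distinct zeros, which contradicts $\psi\ne0$. So $p$ has no zero in the closed polydisc, and the claim follows.

It remains to compute $|p(0)|=|\det[W_{m,n+k}]_{m,n=1}^d|$. Up to phases of rows and columns, the entries are $\sin(\pi\epsilon)/[Ns(m-n+\epsilon)]$. Put
$$
\sigma_j=\left|\frac{s(j+\epsilon)s(j-\epsilon)}{s(j)^2}\right|=\left|1-\frac{s(\epsilon)^2}{s(j)^2}\right|.
$$
The Cauchy determinant formula and the multiplication formula for the sine give
$$
|p(0)|^2=\Big(\frac{\sin\pi\epsilon}{Ns(\epsilon)}\Big)^{2d}\prod_{\substack{m,n\le d\\ m\ne n}}\sigma_{n-m}^{-1},\qquad\prod_{j=1}^{N-1}\sigma_j=\Big(\frac{\sin\pi\epsilon}{Ns(\epsilon)}\Big)^2 .
$$
Therefore $\ln|p(0)|^2=L(d)$, which proves Theorem 1.

For $d\le N/2$, the difference $n-m=j$ occurs $\min(j,N-j,d)$ times in (5). Also $\sigma_{N-j}=\sigma_j$, and $\ln\sigma_j=-\epsilon^2/j^2+O(j^{-4}+N^{-2})$ for $j\le N/2$. Summing over $j$ we get
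$$
L(d)=-2\epsilon^2\ln d+O(1).\tag{14}
$$

## III. Lower bounds for arbitrary coupling

From now on
$$
r=e^{-\eta},\qquad\gamma=1-r^2,\qquad d=\lfloor\delta/\eta\rfloor,
$$
where the constant $\delta\le1/10$ depends only on $g$ and is chosen in Section IV. Since $\tanh(\eta/2)\le\rho\le\coth(\eta/2)$, it suffices to treat small $\eta$. Thus $d$ is large and $d\le N/10$.

In this section all $r_n$ equal $r$. With $T=rM$ and $G=(1-T)^{-1}$,
$$
\rho=G+G^\dagger-1=\gamma GG^\dagger=\gamma G^\dagger G.\tag{15}
$$
For $K=I$ or $J$, let $\iota_K$ be the inclusion of $\mathbb C^K$ in $\mathbb C^N$, and put $R_K=\iota_K\rho_{KK}^{-1/2}$. Then $R_K^\dagger\rho R_K=1$. Our aim is to bound the normalized amplitude $R_I^\dagger GR_J$ from above.

We use the rank-one commutation relation behind the integrability of the model [2]. Let $A=\operatorname{diag}(\omega^n)$. In the Fourier basis $W$ is diagonal and $A$ is a cyclic shift, so $W^\dagger AW-\omega^{-g}A$ has rank one.

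Choose a Möbius automorphism $\beta$ of the unit disc with $\beta(\omega)=1$, $\beta(\omega^{d+1})=-1$ and $|\beta'|\le CN/d$ on the circle. Up to rotations it is $(z-z_0)/(1-z_0z)$, with $(1+z_0)/(1-z_0)=\cot(\pi d/2N)$. By the resolvent identity, the unitary matrices $W^\dagger\beta(A)W$ and $\beta(\omega^{-g}A)$ again differ by rank one. Hence
$$
\beta(A)^\dagger W\beta(\omega^{-g}A)=WV,\qquad V=1+\tau vv^\dagger,
$$
with $V$ unitary, $\|v\|=1$ and $|\tau|\le2$.

Let $B$ be the diagonal matrix obtained from $\beta(A)$ by replacing its entries by $1$ on $I$ and by $-1$ on $J$. It is within $C/d$ of both $\beta(A)$ and $\beta(\omega^{-g}A)$. The non-random unitary matrix $W_1=B^\dagger WBV^\dagger$ is therefore within $C\eta$ of $W$. Put $T_1=DW_1$, and define $G_1$ and $\rho_1$ from $T_1$ as in (15).

With $E=T_1-T$ we have $G_1=(1+G_1E)G$ and $G_1-G=G(E+EG_1E)G$. Since $\|E\|\le C\eta$ and $\|G_1\|\le C/\eta$, equation (15) gives
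$$
\rho_1\le C\rho,\qquad\|R_K^\dagger(G_1-G)R_{K'}\|\le C\qquad(K,K'\in\{I,J\}).\tag{16}
$$
Moreover $B^\dagger TB=T_1V$, so the rank-one inversion formula reads
$$
B^\dagger GB=G_1+\frac\tau Y(G_1-1)vv^\dagger G_1,\qquad Y=1-\tau(F-1),\quad F=v^\dagger G_1v.\tag{17}
$$
Here $\operatorname{Re}F\ge1/2$, whence $|Y|\le C|F|$. Also $Y=\det(1-T)/\det(1-T_1)$. As functions of $\zeta$ in the open unit polydisc, $F$ and $Y$ are thus analytic, free of zeros, and equal to $1$ at the origin. It follows that $\langle\ln|F|\rangle=\langle\ln|Y|\rangle=0$.

Introduce the vectors $a_K=R_K^\dagger(G_1-1)v$ and $b_K=R_K^\dagger G_1^\dagger v$. Their sum is $R_K^\dagger\rho_1v$, so by (16)
$$
\|a_K+b_K\|^2\le C\,v^\dagger\rho_1v\le C|F|.
$$
Conjugation by $B$ leaves $G_{KK}$ unchanged. The $KK$ block of (17), together with (16), therefore gives $|\tau|\,\|a_K\|\,\|b_K\|\le C|Y|$. These two bounds imply
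$$
|\tau|\big(\|a_K\|^2+\|b_K\|^2\big)\le C|F|.
$$
Conjugation by $B$ reverses the sign of $G_{IJ}$. The $IJ$ block of (17) is therefore $-2R_I^\dagger GR_J=(\tau/Y)a_Ib_J^\dagger+O(1)$, and $\|R_I^\dagger GR_J\|\le C|F/Y|$. Taking the determinant and averaging its logarithm, we obtain
$$
\big\langle\ln|\det G_{IJ}|^2\big\rangle\le\langle\ln\det\rho_{II}\rangle+\langle\ln\det\rho_{JJ}\rangle+C.\tag{18}
$$
By translation invariance both averages on the right equal $\langle h_k\rangle$. With (12) and (14), this proves the first inequality in (7).

For the entropy, take $\eta=1/N$ and fix a site $n$. Put $u_\alpha=|\Psi_n(\alpha)|^2$ and $\varrho(\theta)=\sum_\alpha u_\alpha P_\eta(\theta_\alpha-\theta)$. Every Poisson kernel satisfies
$$
\int P_\eta\ln P_\eta\,\frac{d\theta}{2\pi}=-\int\ln P_\eta\,\frac{d\theta}{2\pi}=-\ln(1-r^2).
$$
Since $\varrho$ exceeds each of its summands,
$$
\int\varrho\ln\varrho\,\frac{d\theta}{2\pi}\ge\sum_\alpha u_\alpha\ln u_\alpha-\ln\gamma .
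$$
The ensemble is invariant under a common shift of the phases, so the left-hand side has mean $\langle\rho_{nn}\ln\rho_{nn}\rangle$.

By Cramer's rule $G_{nn}=1/(1-ze^{i\Phi_n})$, where $|z|<1$ and $z$ does not depend on $\Phi_n$. Thus $\rho_{nn}$ is itself a Poisson kernel in $\Phi_n$, and $\langle\rho_{nn}\ln\rho_{nn}\rangle=-\langle h_1\rangle$. This is a form of the known symmetry of the local density of states [13]. Hadamard's inequality gives $k\langle h_1\rangle\ge\langle h_k\rangle$. Hence $S_N\ge-\ln\gamma+\langle h_k\rangle/k$, which is the second inequality in (7).

## IV. Exact exponents for $k>g$

We first take $k=\kappa$ and prove a converse of (18) for every realization of the phases. The function $c$ of Section II is now the single factor $c_k$.

We treat two choices of absorption together. In the first, all $r_n$ equal $r$. In the second, which is needed in the Appendix, $r_n=0$ on
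$$
Z=\{2d+k,\dots,N-d\}
$$
and $r_n=r$ elsewhere. Put $\gamma_n=1-r_n^2$ and $\Gamma=\operatorname{diag}(\gamma_n)$. In both cases we define $\rho=G+G^\dagger-1$, so that
$$
\rho=G\Gamma G^\dagger=G^\dagger W^\dagger\Gamma WG.
$$

The basic estimate is
$$
w_n:=r_n^2c(n)-c(n+g)\ge\tfrac25\gamma_n\big(1+c(n)^2\big),\qquad n\in\Lambda_1\cup\Lambda_2.\tag{19}
$$
To prove it, note that $0<s(n+g-k)\le s(n-k)+s(g)\le Cs(n-k)$. By (9),
$$
c(n)-c(n+g)=\frac{s(d)s(g)}{s(n-k)s(n+g-k)}\ge\frac1{C_1d}\,\frac{s(d)^2}{s(n-k)^2}=\frac{1+2c(n)\cos\frac{\pi d}N+c(n)^2}{C_1d},
$$
where $C_1$ depends only on $g$. Choose $\delta\le1/(2C_1)$, so that $\gamma\le1/(C_1d)$. If $r_n=r$, then
$$
w_n\ge\gamma\Big[1+\Big(2\cos\frac{\pi d}N-1\Big)c(n)+c(n)^2\Big]\ge\frac\gamma2\big(1+c(n)^2\big).
$$
If $r_n=0$, then $w_n\ge-c(n)=s(n-k-d)/s(n-k)$. Both sines are at least $s(d)$ and they differ by at most $s(d)$. Hence $1/2\le-c(n)\le2$, and (19) follows. In both cases we also have $|c(n)|\le C/\gamma_n$.

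Let $\psi$ vanish on $I$, and put $\phi=W\psi$ and $\chi=\psi-D\phi$. We estimate the terms of (10) in three groups.

- For $n\in\Lambda_1\cup\Lambda_2$, the term is at least $w_n|\phi_n|^2-|c(n)|(2|\phi_n\chi_n|+|\chi_n|^2)$. By (19) this is at least $\frac12w_n|\phi_n|^2-C|\chi_n|^2/\gamma_n$.
- For $n\in J$, it is at least $|c(n+g)|\,|\phi_n|^2\ge\gamma|\phi_n|^2/C$.
- For $n\in I$, we have $|\phi_n|=|\chi_n|/r$ and $|c(n+g)|\le C/\gamma$, so it is at least $-C|\chi_n|^2/\gamma$.

As the terms sum to zero,
$$
\sum_n\gamma_n|\phi_n|^2+\sum_{n\notin I\cup J}\gamma_nc(n)^2|\phi_n|^2\le C\sum_{n\notin J}\frac{|\chi_n|^2}{\gamma_n}.\tag{20}
$$
Since $\psi=G\chi$, the first sum equals $\chi^\dagger\rho\chi$.

We also need the bound $\rho\le6\Gamma^{-1}$. For any vector $\chi$, the relation $\rho=1+DWG+(DWG)^\dagger$ gives
$$
\chi^\dagger\rho\chi\le\|\Gamma^{-1/2}\chi\|^2+2\|\Gamma^{-1/2}\chi\|(\chi^\dagger\rho\chi)^{1/2},
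$$
from which the bound follows.

Take a vector $\chi_1$ supported on $J$, and set
$$
y=(G\chi_1)_I,\qquad\chi_0=\Gamma G^\dagger\iota_I\rho_{II}^{-1}y.
$$
Then $(G\chi_0)_I=y$ and $\chi_0^\dagger\Gamma^{-1}\chi_0=y^\dagger\rho_{II}^{-1}y$. Thus (20) applies to $\chi=\chi_1-\chi_0$, and its right-hand side involves only $\chi_0$. Consequently
$$
\chi_1^\dagger\rho\chi_1\le2\chi^\dagger\rho\chi+2\chi_0^\dagger\rho\chi_0\le C\,y^\dagger\rho_{II}^{-1}y .
$$
This means that $\rho_{JJ}\le C\,G_{IJ}^\dagger\rho_{II}^{-1}G_{IJ}$, and hence
$$
\det\rho_{II}\,\det\rho_{JJ}\le C|\det G_{IJ}|^2.\tag{21}
$$

Estimate (19) implies (13), so (12) is an equality. For uniform absorption, (21) and (14) give $\langle h_\kappa\rangle\le(\kappa-g)^2\ln\eta+C$. Together with (7), this proves (6) for $k=\kappa$.

Finally, keep $I=\{1,\dots,\kappa\}$ and uniform absorption, and consider a larger block $\{1,\dots,l\}$. Constants may now depend on $l$. Let $\Sigma$ be the Schur complement of $\rho_{II}$ in this block of $\rho$. Since $\rho=\gamma GG^\dagger$,
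$$
\Sigma_{nn}=\gamma\max\big\{|(G\chi)_n|^2:\ \|\chi\|=1,\ (G\chi)_I=0\big\}.
$$
For $\kappa<n\le l$ we have $c(n)\ge1/(C\gamma)$. Then (20) gives $|\phi_n|\le C$, and so $|(G\chi)_n|\le C$. Thus $\tanh(\eta/2)\le\Sigma\le C\eta$, and for every realization
$$
h_l(\eta)=h_\kappa(\eta)+(l-\kappa)\ln\eta+O(1).\tag{22}
$$
Therefore $x_l=(\kappa-g)^2+l-\kappa=l-g-\{g\}(1-\{g\})$. This completes the proof of Theorem 2.

## V. Slater determinants in a narrow window

Let $k=\kappa$, so that $\epsilon^2<1$. For $0\le t\le\ln N$ put $H(t)=h_k(e^{-t})-\langle h_k(e^{-t})\rangle$. The Appendix shows that
$$
\big\langle|H(t')-H(t)|\big\rangle\le C(1+|t'-t|)^{2/3}.\tag{23}
$$
Since $H(0)$ is bounded, $h_k(\eta)/\ln\eta\to\epsilon^2$ in probability when $\eta\to0$ with $\eta\ge1/N$.

Let $\Pi$ be the spectral projector of $M$ on $|\theta|\le\ell$. The sum in (8) is $\det\Pi_{II}$. Put $Q=\min(N\ell,\ln(1/\ell))$ and $\eta=\ell/Q$. Then $Q\to\infty$, $\eta\ge1/N$ and $\ln\eta/\ln\ell\to1$. On $[-\pi,\pi]$ the kernel $P_\eta(\theta)$ is comparable to $\eta/(\eta^2+\theta^2)$, whence
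$$
\Pi\le C\ell\,\rho(\ell),\qquad\rho(\eta)\le\frac C\eta\,\Pi+\frac CQ\,\rho(\ell).\tag{24}
$$
We must show that the last term, which accounts for the levels outside the window, is negligible on $I$.

Let $\nu_1,\dots,\nu_k>0$ be the eigenvalues of $\rho_{II}(\ell)^{-1}\rho_{II}(\eta)$. By (6) and (23), their product is $Q^{-\epsilon^2+o(1)}$ in probability.

To bound them from above, shift all phases by a common $\theta\in[-\ell,\ell]$. This preserves the ensemble and changes $\rho(\ell)$, as a quadratic form, by at most a constant factor. The average of $\rho(\eta)$ over these shifts is at most $C\rho(\ell)$. Hence $\langle\sum_j\nu_j\rangle\le C$.

It follows that $\min_j\nu_j\ge Q^{-\epsilon^2-o(1)}$ in probability, which is much larger than $1/Q$. With probability tending to one, the last term in (24) is thus at most $\frac12\rho_{II}(\eta)$ on $I$, and
$$
C^{-1}\eta\,\rho_{II}(\eta)\le\Pi_{II}\le C\ell\,\rho_{II}(\ell).
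$$
Taking determinants gives (8). The mean number of levels in the window is $N\ell/\pi$. If $\ell=N^{-1+o(1)}$, the sum therefore has $N^{o(1)}$ terms with probability tending to one. This gives the last statement of Theorem 3.

## VI. Conclusion

For every non-integer $g>0$ we have calculated all the typical determinant exponents $x_k$ with $k>g$. The first few are collected in Table I. At each integer $g$ between $1$ and $k-1$, the left slope of $x_k$ is $0$ and the right slope is $-2$. For these exponents, the dependence on the side of the integer anticipated in [3] thus appears already at first order.

| | $0<g<1$ | $1<g<2$ | $2<g<3$ |
|---|---|---|---|
| $x_1$ | $(1-g)^2$ | not determined | not determined |
| $x_2$ | $1+(1-g)^2$ | $(2-g)^2$ | not determined |
| $x_3$ | $2+(1-g)^2$ | $1+(2-g)^2$ | $(3-g)^2$ |

*Table I. Exponents given by Eq. (6).*

For $k<g$ the method gives only inequalities. In particular, we have shown that $1-D_1$ vanishes at least quadratically at each positive integer, but we have not proved the coefficient $1/k^2$ in (2).

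Our result does suggest a heuristic explanation of that coefficient. In the weakly coupled unitary sigma model, the scaling dimensions are proportional to $\sum_jq_j(2j-1-q_j)$ [9], which corresponds to $x_j=j^2x_1$. If these ratios hold in the RS ensemble for $j\le k$ as $g\uparrow k$, then the exact value $x_k=(g-k)^2$ gives $x_1\approx(g-k)^2/k^2$, in agreement with (2).

## Appendix: Fluctuations of the determinant

We prove (23) by showing that $H$ is close to a martingale. Here $k=\kappa$ and $\|\cdot\|_1=\langle|\cdot|\rangle$. Let $\mathsf E_t$ be the conditional expectation given the phases $\Phi_n$ with $|n|\le3\delta e^t$.

The representation $P_\eta(\theta)=\sum_j2\eta/[\eta^2+(\theta+2\pi j)^2]$ gives $|\partial\ln P_\eta/\partial\ln\eta|\le1$. Hence
$$
|H(t')-H(t)|\le2k|t'-t|.\tag{A1}
$$
We shall show that, for $t\le t'$,
$$
\|H(t)-\mathsf E_tH(t)\|_1\le C,\qquad\|\mathsf E_t[H(t')-H(t)]\|_1\le C.\tag{A2}
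$$
By (A1) and the tower property, we may assume that $t$ exceeds a large constant.

*First bound.* Take $\eta=e^{-t}$. Let $\rho$ correspond to uniform absorption, and $\tilde\rho$ to the choice $r_n=0$ on $Z$. Since $G$ is analytic in $\zeta$, the matrix $\tilde\rho$ is the average of $\rho$ over the phases in $Z$. For $K=I,J$ we have
$$
\Delta_K:=\ln\det\rho_{KK}-\ln\det\tilde\rho_{KK}\le\operatorname{tr}(\tilde\rho_{KK}^{-1}\rho_{KK}).
$$
The right-hand side is positive and has mean $k$.

On the other hand, (7) for $\rho$ and (21) for $\tilde\rho$, combined with (14) and equality in (12), give $\langle\Delta_I+\Delta_J\rangle\ge-C$. Hence $\|\Delta_I\|_1\le C$. As $\tilde\rho$ depends only on the phases with $|n|\le3\delta e^t$, the first bound in (A2) follows.

*Second bound.* Put $R=\lfloor3\delta e^t\rfloor$ and take $\eta=e^{-t'}$ with $t'\ge t+2$, so that $d\ge2R$. Let $X=\ln|\det G_{IJ}|^2$, with uniform absorption. The variable
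$$
X-\ln\det\rho_{II}-\ln\det\rho_{JJ}
$$
is bounded below by (21), and its mean is bounded above by (18). It is therefore bounded in $L^1$.

Apply (A1), and the first bound at resolution $10\eta$, to the translated block $J$. They show that $\ln\det\rho_{JJ}$ is within $O(1)$ in $L^1$ of a function of the phases with $|n-d|<d/2$. These are independent of the phases with $|n|\le R$. Thus $\mathsf E_tH(t')$ is within $O(1)$ in $L^1$ of $\mathsf E_tX-\langle X\rangle$.

Neither polynomial in (11) vanishes in the relevant closed polydisc, so
$$
\mathsf E_tX-\langle X\rangle=2\ln|q_d(\xi)|-2\ln|\det(1-D_RW)|.\tag{A3}
$$
Here $q_d$ and $D_R$ are obtained from $p/p(0)$ and $D$ by setting the variables with $|n|>R$ to zero.

We now compare (A3) with the same expression at a larger value of $t'$, corresponding to $d'\ge d$. For $\mathcal A\subset[-R,R]\setminus I$, put $\mathcal N=(\Lambda_1\setminus\mathcal A)\cup(\Lambda_2\cap\mathcal A)$. Up to a sign independent of $\mathcal A$, the coefficient of $\prod_{n\in\mathcal A}\xi_n$ in $p$ is $(-1)^{|\mathcal A|}$ times the minor of $W$ with rows $(\mathcal N,I)$ and columns $(\mathcal N,J)$.

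By the Cauchy formula, this minor is the product of a factor independent of $d$, a factor independent of $\mathcal A$, and
$$
\prod_{n\in\mathcal N,\ |n|\le R}\ \Bigg[\prod_{m=R+1}^d\frac{s(m-n)}{s(m-n+g)}\prod_{m=R+1}^{d+k}\frac{s(m-n)}{s(m-n-g)}\Bigg].
$$
Hence $q_{d'}$ is obtained from $q_d$ by the substitutions $\xi_n\to\mu_n\xi_n$ for $n\le0$ and $\xi_n\to\xi_n/\mu_n$ for $n>k$, where
$$
\mu_n=\prod_{m=d+1}^{d'}\frac{s(m-n)\,s(m-n+k)}{s(m-n+g)\,s(m-n+k-g)}>0 .
$$
The logarithm of each factor is a second difference of $\ln s$, and is $O((m-n)^{-2})$. Thus $|\ln\mu_n|\le C/d$. The change of $r$ likewise multiplies each variable by a positive factor $e^{O(1/d)}$.

For $z$ uniformly distributed on a circle centred at the origin, and $\mu>0$,
$$
\big\|\ln|a+b\mu z|-\ln|a+bz|\big\|_1\le|\ln\mu|.
$$
Indeed, the derivative with respect to $\ln\mu$ is $\frac12(1\pm P)$, where $P$ is a Poisson kernel. Both polynomials in (A3) are affine in each of at most $2R+1$ variables. Rescaling these one at a time changes (A3) by at most $CR/d\le C$ in $L^1$.

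Thus $\|\mathsf E_t[H(t')-H(t+2)]\|_1\le C$ for all $t'\ge t+2$. With (A1), this proves the second bound in (A2).

Finally, divide $[t,t']$ into $n$ equal parts by points $t_j$, and let $U_j=H(t_j)-H(t_{j-1})$. By (A2), each $U_j$ is within $O(1)$ in $L^1$ of $(\mathsf E_{t_j}-\mathsf E_{t_{j-1}})U_j$. These martingale differences are orthogonal, and by (A1) they are bounded by $C(t'-t)/n$. Therefore
$$
\|H(t')-H(t)\|_1\le Cn+C\,\frac{t'-t}{\sqrt n}.
$$
Choosing $n=\lceil(1+t'-t)^{2/3}\rceil$ gives (23).
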